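\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\argmin}{\mathop{\rm arg\,min}}

\begin{document}

\title{The Sharp Sample Complexity of Making the Gradient Small\\ in Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many observations are needed to find a point where the gradient of a convex risk has norm at most $\eps$. The losses are convex, their gradients have variance at most $\sigma^2$, the risk is $H$-smooth with a minimizer of norm at most $R$, and the dimension is unrestricted. Foster et al.\ (2019) placed the answer between the orders $\sigma^2\eps^{-2}$ and $\sigma^2\eps^{-2}\log^3(HR/\eps)$, and asked whether it must depend on $H$ at all. We show that it equals $(2+o(1))\,\sigma^2\eps^{-2}\log(HR/\eps)$. Equivalently, the minimax gradient norm from $n$ observations is $(1+o(1))\,\sigma\sqrt{\log n/n}$. The upper bound is attained by a one-pass method that accumulates same-sample differences of smoothed gradients while the smoothing is slowly removed. The losses need not be differentiable. The lower bound holds for every estimator, already in a noiseless Huber regression. We also obtain the sharp constant for a bounded initial optimality gap, for individually smooth losses, for near-stationary points of non-smooth risks, and for monotone equations.
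\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning procedures are judged by how well they solve an estimating equation. A fitted quantile, for instance, is useful when its coverage is close to the nominal level, and the coverage error is the gradient of the quantile risk \citep{gibbs2025,areces2026}. The sample size needed for a small excess risk is classical. The sample size needed for a small gradient is less well understood, because a nearly optimal point can have a large gradient.

This paper considers the risk
\begin{equation}\label{eq:risk}
F(\theta)=\E_\xi f(\theta,\xi),\qquad \theta\in\R^d,
\end{equation}
where every loss $f(\cdot,\xi)$ is convex. We observe $n$ independent losses in full and may process them in any way. The aim is an estimator $\hat\theta$ with $\E\|\nabla F(\hat\theta)\|\le\eps$. In the basic setting, $\nabla F$ is $H$-Lipschitz, the gradient of the loss has variance at most $\sigma^2$ at each point, and $F$ has a minimizer of norm at most $R$. Guarantees must hold in every dimension $d$. We write $n_\eps$ for the smallest sample size that suffices.

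\citet{foster2019} proved that
\begin{equation}\label{eq:known}
\frac{\sigma^2}{\eps^2}\;\lesssim\; n_\eps\;\lesssim\;\frac{\sigma^2}{\eps^2}\log^3\frac{HR}{\eps}.
\end{equation}
They asked whether any dependence on $H$ is necessary, and showed that none is when $d=1$. They also proved a lower bound of order $\sigma^2\eps^{-2}\log(HR/\eps)$ for algorithms that see only one noisy gradient per observation. That bound rests on noisy binary search and does not cover estimators that see the losses. To our knowledge, \eqref{eq:known} has remained the best dimension-free result. Recent work has addressed fixed dimension without smoothness. There, uniform laws for subdifferentials fail \citep{tian2025}, but consistent estimators of stationary points exist \citep{areces2026}.

We close the gap in \eqref{eq:known} from both sides.
\begin{enumerate}
\item \textbf{Upper bound}: we construct a one-pass estimator that stores a constant number of vectors and uses $(2+o(1))\sigma^2\eps^{-2}\log(HR/\eps)$ observations.
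\item \textbf{Lower bound}: we show that every estimator needs $(2-o(1))\sigma^2\eps^{-2}\log(HR/\eps)$ observations, even if all losses are differentiable, are $\sigma$-Lipschitz, and share a minimizer.
\end{enumerate}
The $o(1)$ terms vanish whenever $\sigma/\eps$ and $HR/\eps$ both diverge, at any relative speed. For fixed $H$, $R$ and $\sigma$, it follows that
\begin{equation}\label{eq:main}
\sup_d\ \inf_{\hat\theta}\ \sup\ \E\|\nabla F(\hat\theta)\|=(1+o(1))\,\sigma\sqrt{\frac{\log n}{n}}\qquad(n\to\infty),
\end{equation}
where the inner supremum is over all admissible problems in $\R^d$.

The upper bound in \eqref{eq:known} comes from recursive regularization \citep{allenzhu2018}. That method visits a geometric sequence of length scales and incurs a new statistical error at each one. We also pass through the scales, but we carry a single gradient estimate along and use each observation to estimate only its increment. Each loss is replaced by its Moreau envelope, whose parameter decreases slightly at every step. By convexity, the squared increments are then controlled by the change in the second moment of the smoothed gradient. This change telescopes, so the final error depends on the speed at which the smoothing is removed, and not on the number of scales crossed.

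Several ingredients are known. Gradient differences on a shared observation are the basis of SVRG \citep{johnson2013}. \citet{chen2022} applied them to non-differentiable losses with a smooth risk, under a mean-square continuity condition on the subgradient. The recursive form that we use is the SARAH estimator of \citet{nguyen2017}, who also observed that co-coercivity bounds its accumulated variance. Our initial estimator follows their analysis and its streaming version \citep{nguyen2021}. Per-sample proximal maps were combined with variance reduction by \citet{defazio2016}, and geometrically decreasing smoothing appears in \citet{allenzhu2016}. For strongly convex risks with smooth losses, \citet{li2022} obtain a sharp leading term for the gradient norm, after a burn-in that is polynomial in the condition number. The new elements here are the potential function of Proposition \ref{prop:anneal}, which allows the smoothing to change inside the recursion at the optimal speed, and the matching lower bound.

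Section \ref{sec:method} presents the estimator, and Section \ref{sec:theory} states the upper and lower bounds. Section \ref{sec:monotone} treats monotone equations, and Section \ref{sec:conc} concludes. All proofs are in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms are natural. For a random vector $U$ we put $\|U\|_{L^2}=(\E\|U\|^2)^{1/2}$. The symbol $\E_\xi$ integrates over one new observation with everything else held fixed.

\section{Methodology}\label{sec:method}

We first explain where the cubic logarithm in \eqref{eq:known} comes from, and then describe how to avoid it.

\subsection{Recursive regularization}

The estimator of \citet{foster2019} has $K\asymp\log(HR/\eps)$ stages. Each stage minimizes a regularized empirical risk on new data. It then adds a quadratic penalty, centered at the solution, with twice the previous weight. The final gradient is bounded by the sum of the $K$ stage errors. Each stage is therefore solved to accuracy $\eps/K$, which takes $K^2\sigma^2/\eps^2$ observations, for a total of $K^3\sigma^2/\eps^2$.

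A total of order $K\sigma^2/\eps^2$ allows only about $\sigma^2/\eps^2$ observations per scale. A separate gradient estimate at each scale would then have error of order $\eps$, and we cannot afford to let $K$ such errors accumulate.

\subsection{The annealed recursive gradient (ARG) method}

For $r>0$, let $g_r(\theta,\xi)$ be the gradient of the Moreau envelope of $f(\cdot,\xi)$:
\[
g_r(\theta,\xi)=\frac1r\Big(\theta-\argmin_y\Big\{f(y,\xi)+\frac{\|y-\theta\|^2}{2r}\Big\}\Big).
\]
Equivalently, it is the unique vector $g$ satisfying
\begin{equation}\label{eq:res}
g\in\partial f(\theta-rg,\xi).
\end{equation}
We write $G_r(\theta)=\E_\xi\, g_r(\theta,\xi)$. The smoothing is applied to each loss before averaging, so one observation gives an unbiased estimate of $G_r$. The following two examples have $g_r$ in closed form.

\begin{example}[Quantile regression]\label{ex:qr}
Let $\xi=(X,Y)$ with $0<\|X\|\le\sigma$, and let $f(\theta,\xi)=\max\{\tau(Y-X'\theta),\,(1-\tau)(X'\theta-Y)\}$. Then $g_r(\theta,\xi)=cX$, where $c$ is the projection of $(X'\theta-Y)/(r\|X\|^2)$ onto $[-\tau,1-\tau]$. The loss is not differentiable, but the risk is smooth if $Y$ has a bounded density given $X$.
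\end{example}

\begin{example}[Huber regression]\label{ex:huber}
Let $\xi=(X,Y)$, where $X$ is an orthogonal projection matrix and $Y$ lies in its range. For $\mu>0$, put $h_\mu(x)=x^2/(2\mu)$ if $0\le x\le\mu$ and $h_\mu(x)=x-\mu/2$ if $x>\mu$. The loss $f(\theta,\xi)=\sigma h_\mu(\|X\theta-Y\|)$ has
\[
g_r(\theta,\xi)=\frac{\sigma(X\theta-Y)}{\max\{\mu+\sigma r,\ \|X\theta-Y\|\}}.
\]
\end{example}

If every loss is known to have an $H_1$-Lipschitz gradient, we set $\nu=1/H_1$. Otherwise we set $\nu=0$. The map $g_r(\cdot,\xi)$ is $1/(r+\nu)$-Lipschitz, so $r+\nu$ is the natural step size. Algorithm \ref{alg:arg} decreases this quantity geometrically and maintains an estimate $v_t$ of $G_{r_t}(\theta_t)$. The two terms of the difference in \eqref{eq:update} share the observation, but they differ in both the point and the smoothing parameter.

\begin{algorithm}[ht]
\caption{Annealed recursive gradient (ARG) method}\label{alg:arg}
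\textbf{Input:} initial estimator $\theta_0$, batch size $m$, number of steps $T$, parameters $r_0\ge r_T>0$.
\begin{algorithmic}[1]
\STATE Put $s_0=r_0+\nu$, $s_T=r_T+\nu$, $s_t=s_0(s_T/s_0)^{t/T}$ and $r_t=s_t-\nu$.
\STATE Let $v_0$ be the average of $g_{r_0}(\theta_0,\xi)$ over $m$ new observations.
\FOR{$t=0,\dots,T-1$}
\STATE Take a new observation $\xi_{t+1}$ and set
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\frac{s_t+s_{t+1}}2\,v_t,\qquad
v_{t+1}=v_t+g_{r_{t+1}}(\theta_{t+1},\xi_{t+1})-g_{r_t}(\theta_t,\xi_{t+1}).
\end{equation}
\ENDFOR
\STATE \textbf{Output:} $\hat\theta=\theta_T$.
\end{algorithmic}
\end{algorithm}

\subsection{The initial estimator}

Algorithm \ref{alg:arg} keeps the smoothed gradient small, so it must start where $G_{r_0}$ is already small. Algorithm \ref{alg:init} finds such a point. It holds the smoothing fixed and halves a ridge penalty in epochs of doubling length. It uses at most $\sum_{j=1}^J651\cdot2^j\le1302m$ observations. For the sharp constant we will take $m=o(n)$, so its numerical constants do not affect the leading term.

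\begin{algorithm}[ht]
\caption{Initial estimator}\label{alg:init}
\textbf{Input:} smoothing parameter $r>0$ and size $m=2^J$ with $J\ge0$.
\begin{algorithmic}[1]
\STATE Put $s=r+\nu$, $\theta^{(0)}=0$, $\lambda_j=2^{-j}/s$ and $a_j(\theta,\xi)=g_r(\theta,\xi)+\lambda_j\theta$.
\FOR{$j=1,\dots,J$}
\STATE Put $z_0=\theta^{(j-1)}$ and $N_j=650\cdot2^j$. Let $v_0$ be the average of $a_j(z_0,\xi)$ over $2^j$ new observations.
\FOR{$t=0,\dots,N_j-1$}
\STATE Take a new observation $\xi$. Set $z_{t+1}=z_t-\frac{s}{130}v_t$ and $v_{t+1}=v_t+a_j(z_{t+1},\xi)-a_j(z_t,\xi)$.
\ENDFOR
\STATE Put $\theta^{(j)}=z_{N_j}$.
\ENDFOR
\STATE \textbf{Output:} $\theta^{(J)}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

The losses are real-valued and measurable in $\xi$, and $F$ is finite. The first condition is always in force.

\medskip
\noindent{\bf (A1).} Each $f(\cdot,\xi)$ is convex. For every $\theta$ and every $w\in\partial F(\theta)$, there is a measurable choice $w_\xi\in\partial f(\theta,\xi)$ with $\E w_\xi=w$ and $\E\|w_\xi-w\|^2\le\sigma^2$.
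\medskip

A choice with mean $w$ always exists \citep{bertsekas1973}. For differentiable convex losses, (A1) is the usual bound on the gradient variance. The next two conditions describe smooth and non-smooth risks, respectively.

\medskip
\noindent{\bf (A2).} The gradient of $F$ is $H$-Lipschitz, and the gradient of each loss is $H_1$-Lipschitz. We allow $H_1=\infty$, in which case the losses need not be differentiable.

\noindent{\bf (A2$^*$).} Each loss is $\sigma$-Lipschitz. No smoothness is assumed.
\medskip

Finally, we consider two ways of bounding the quality of the origin as a starting point.

\medskip
\noindent{\bf (A3).} $F$ has a minimizer $\theta^*$ with $\|\theta^*\|\le R$.

\noindent{\bf (A3$^*$).} $F(0)-\inf F\le\Delta$.
\medskip

We measure stationarity by
\[
\Gamma_\delta(\theta)=\min\{\|w\|:\ w\in\partial F(y),\ \|y-\theta\|\le\delta\}.
\]
For a smooth risk we take $\delta=0$, so that $\Gamma_0(\theta)=\|\nabla F(\theta)\|$. For a non-smooth risk we take $\delta>0$, which asks for a point close to a nearly stationary one, as in \citet{davis2018}. Table \ref{tab} lists the three settings that we study. With $H_1=\infty$, Settings I and II correspond to the domain-bounded and range-bounded problems of \citet{foster2019}. In each setting the minimax risk is
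\[
\risk_n=\sup_d\ \inf_{\hat\theta}\ \sup\ \E\,\Gamma_\delta(\hat\theta).
\]
The infimum is over all possibly randomized estimators based on $n$ independent losses. The inner supremum is over all problems in $\R^d$ that satisfy the conditions of the setting.

\begin{table}[ht]
\centering
\caption{The three settings. Here $\bar H=(1/H+n/H_1)^{-1}$, which equals $H$ when $H_1=\infty$. The results are stated in terms of $\Lambda$ and $\kappa$. The last two columns are tuning parameters.}\label{tab}
\medskip
\begin{tabular}{clc|cc|cc}
\hline
Setting & Conditions & Criterion & $\Lambda$ & $\kappa$ & $\bar r$ & $r_T$\\
\hline
I & (A1), (A2), (A3) & $\|\nabla F\|$ & $\sqrt n\bar HR/\sigma$ & $HR/\eps$ & $R/(\sigma\sqrt m)$ & $1/(nH)$\\
II & (A1), (A2), (A3$^*$) & $\|\nabla F\|$ & $n\bar H\Delta/\sigma^2$ & $H\Delta/\eps^2$ & $4\Delta/\sigma^2$ & $1/(nH)$\\
III & (A1), (A2$^*$), (A3) & $\Gamma_\delta$ & $R/\delta$ & $R/\delta$ & $R/(\sigma\sqrt m)$ & $\delta/(\sigma\sqrt n)$\\
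\hline
\end{tabular}
\end{table}

\subsection{Theory for the ARG method}\label{sec:upper}

The first proposition bounds the cost of removing the smoothing.

\begin{proposition}[Annealing]\label{prop:anneal}
Assume (A1), and let $\theta_0$ be square integrable and independent of the observations used by Algorithm \ref{alg:arg}. Put $\ell=\log(s_0/s_T)$. If $2\ell<T$, then
\[
\Big(1-\frac{2\ell}T\Big)\E\|G_{r_T}(\theta_T)\|^2\le\frac{2\ell}{T}\,\sigma^2+2\,\E\|G_{r_0}(\theta_0)\|^2+\frac{4\sigma^2}{m}.
\]
\end{proposition}

The proof shows that the expectation of
\begin{equation}\label{eq:potential}
\|v_t\|^2+\|v_t-G_{r_t}(\theta_t)\|^2-2\tanh\Big(\frac{\ell}{2T}\Big)\,\E_\xi\|g_{r_t}(\theta_t,\xi)\|^2
\end{equation}
does not increase with $t$. The bound depends on $\ell$ and $T$ only through their ratio. Thus, for $\eps\ll\sigma$, the smoothing parameter can shrink by a factor of about $\exp\{-\eps^2/(2\sigma^2)\}$ per observation, for any number of observations, while the smoothed gradient stays at the level $\eps$.

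\begin{proposition}[Initial estimator]\label{prop:init}
Assume (A1). For every $u\in\R^d$ and $w\in\partial F(u)$, the output of Algorithm \ref{alg:init} satisfies
\[
\|G_r(\theta^{(J)})\|_{L^2}\le16\Big(\|w\|+\frac{\|u\|}{(r+\nu)m}+\frac{\sigma}{\sqrt m}\Big).
\]
\end{proposition}

Neither proposition uses the smoothness of $F$. It enters only when we pass from $G_{r_T}$ to $\nabla F$, which yields the following finite-sample guarantee.

\begin{theorem}[Upper bound]\label{thm:upper}
Consider any setting of Table \ref{tab}. Let $m$ be a power of two, and put $T=n-1303m$ and $\bar\ell=\log(1+\Lambda\sqrt{n/m})$. Suppose that $T>2\bar\ell$. Run Algorithm \ref{alg:init} with $r=r_0:=\max\{\bar r,r_T\}$, and start Algorithm \ref{alg:arg} from its output. The resulting estimator uses at most $n$ observations and satisfies
\[
\big(\E\,\Gamma_\delta(\hat\theta)^2\big)^{1/2}\le\Big(1+\frac1n\Big)\sigma\sqrt{\frac{2\bar\ell+2052\,T/m}{T-2\bar\ell}}+\frac{\sigma}{\sqrt n}.
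\]
\end{theorem}

\subsection{A lower bound for all estimators}\label{sec:lower}

We return to Example \ref{ex:huber} with noiseless responses $Y=X\theta^*$. The design must have two properties. First, each observation should capture about a fraction $p$ of the squared length of \emph{every} fixed vector. The gradient of the risk then has norm about $\sigma\sqrt p$ outside a small ball around $\theta^*$. Second, $n$ observations should leave a fraction $(1-p)^n$ of the dimensions unseen.

Uniformly random projections have only the first property, since about $1/p$ of them span the space. Random coordinate projections have only the second, since they usually miss a sparse vector. A tensor product has both.

Fix a rational $p\in(0,1)$, integers $k<b$ with $k/b=p$, and an integer $M>n$. Identify $\R^d$, $d=b^M$, with $(\R^b)^{\otimes M}$. Let
\begin{equation}\label{eq:design}
X=I\otimes\cdots\otimes I\otimes Q\otimes I\otimes\cdots\otimes I,\qquad Y=X\theta^*.
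\end{equation}
Here $Q$ is the projection onto a uniformly random $k$-dimensional subspace of $\R^b$. Its position among the $M$ factors is uniform and independent of $Q$.

\begin{proposition}[Lower bound]\label{prop:lower}
Consider Example \ref{ex:huber} with the design \eqref{eq:design} and $\|\theta^*\|=\rho$.
\begin{enumerate}
\item[(1)] Each loss is convex and $\sigma$-Lipschitz, with a $(\sigma/\mu)$-Lipschitz gradient. The gradient of $F$ is $(\sigma p/\mu)$-Lipschitz, $\theta^*$ minimizes $F$, and $F(0)-F(\theta^*)\le\sigma\sqrt p\,\rho$.
\item[(2)] Let $\rho_n=\rho(1-p)^{n/2}$ and $0\le\delta<\rho_n$. Then
\[
\sup_{k,M}\ \inf_{\hat\theta}\ \sup_{\|\theta^*\|=\rho}\E\,\Gamma_\delta(\hat\theta)\ \ge\ \sigma\sqrt p-\frac{\sigma\mu}{4(\rho_n-\delta)}.
\]
\end{enumerate}
\end{proposition}

With $p\approx\eps^2/\sigma^2$, each observation reduces the distance to $\theta^*$ by a factor of at best $\sqrt{1-p}\approx\exp\{-\eps^2/(2\sigma^2)\}$. This is the speed permitted by Proposition \ref{prop:anneal}, which explains why the constants agree.

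\subsection{Minimax risk and sample complexity}\label{sec:minimax}

Combining the two bounds gives the main result.

\begin{theorem}[Minimax risk]\label{thm:main}
There is an absolute constant $C$ such that the following hold in each setting of Table \ref{tab}.
\begin{enumerate}
\item[(1)] If $\Lambda\ge2$ and $n\ge C\log\Lambda$, then
\[
\frac\sigma2\sqrt{\frac{\log\Lambda}n}\le\risk_n\le C\sigma\sqrt{\frac{\log\Lambda}n}.
\]
\item[(2)] Along any sequence of parameters with $\Lambda\to\infty$ and $\log\Lambda=o(n)$,
\[
\risk_n=(1+o(1))\,\sigma\sqrt{\frac{2\log\Lambda}{n}}.
\]
\end{enumerate}
\end{theorem}

For fixed parameters and $H_1=\infty$, part (2) gives \eqref{eq:main} in Setting I. In Setting II it gives $\risk_n=(1+o(1))\sigma\sqrt{2\log n/n}$. In terms of $n_\eps=\min\{n:\risk_n\le\eps\}$, we obtain the following.

\begin{corollary}[Sample complexity]\label{cor:main}
Consider Setting I or II with $H_1=\infty$, or Setting III. As $\kappa\to\infty$ and $\sigma/\eps\to\infty$, at any relative speed,
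\[
n_\eps=(2+o(1))\,\frac{\sigma^2}{\eps^2}\log\kappa.
\]
\end{corollary}

\begin{remark}
Theorem \ref{thm:main} also quantifies the value of smooth individual losses. In Setting I, $\Lambda$ is within a factor of two of $\min\{\sqrt nHR/\sigma,\ H_1R/(\sigma\sqrt n)\}$. For finite $H_1$, the logarithmic factor therefore decreases once $n$ exceeds $H_1/H$. When $n$ exceeds both $(H_1R/\sigma)^2$ and an absolute constant, Theorem \ref{thm:upper} gives the rate $O(\sigma/\sqrt n)$.
\end{remark}

\section{Application to Monotone Equations}\label{sec:monotone}

In Setting I, the analysis uses convexity only through the monotonicity of the subdifferential. It therefore extends to estimating equations that are not gradients, such as the optimality conditions of convex--concave saddle-point problems. For the latter, \citet{chenluo2024} obtained the statistical term $\sigma^2/\eps^2$ up to logarithmic factors with a first-order method.

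\begin{theorem}\label{thm:monotone}
Suppose that we observe $n$ independent continuous monotone maps $\psi(\cdot,\xi):\R^d\to\R^d$. Assume that $\Psi=\E\psi(\cdot,\xi)$ is $H$-Lipschitz and has a zero of norm at most $R$, and that $\E\|\psi(\theta,\xi)-\Psi(\theta)\|^2\le\sigma^2$ for all $\theta$. Then the dimension-free minimax value of $\E\|\Psi(\hat\theta)\|$ satisfies both parts of Theorem \ref{thm:main}, with $\Lambda=\sqrt nHR/\sigma$.
\end{theorem}

The estimator is unchanged, except that $g_r(\theta,\xi)$ is now the solution of $g=\psi(\theta-rg,\xi)$.

\section{Conclusions}\label{sec:conc}

We have determined the dimension-free sample complexity of finding a near-stationary point from convex losses, including its leading constant. Exactly one logarithm of the smoothness is needed, and a one-pass method with at most two proximal evaluations per observation is asymptotically minimax.

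Our results do not cover three related questions. The lower bound lets the dimension grow with $n$, so it does not decide what happens in a fixed dimension. The upper bound, like that in \eqref{eq:known}, requires each loss to be convex. It also evaluates each loss twice, so it does not identify the logarithmic factor for algorithms that receive a single noisy gradient per observation.

\appendix

\section{Proofs for the Upper Bound in Section \ref{sec:upper}}

We use Lemmas \ref{lem:step}--\ref{lem:transfer} of Appendix \ref{app:lemmas}. By the first two of them, $g_r(\cdot,\xi)$ is Lipschitz uniformly in $\xi$ and $g_r(0,\xi)$ is square integrable. Hence all iterates of both algorithms are square integrable.

\subsection{Proof of Proposition \ref{prop:anneal}}

Let $\mathcal F_t$ be generated by $\theta_0,v_0,\xi_1,\dots,\xi_t$. Then $\theta_t$, $v_t$ and $\theta_{t+1}$ are $\mathcal F_t$-measurable, and $\xi_{t+1}$ is independent of $\mathcal F_t$. Define
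\[
e_t=v_t-G_{r_t}(\theta_t),\qquad S_t=\E_\xi\|g_{r_t}(\theta_t,\xi)\|^2,\qquad
\beta=\frac{s_t-s_{t+1}}{s_t+s_{t+1}}=\tanh\frac{\ell}{2T}\le\frac{\ell}{2T}.
\]
Fix $t$, and write $g=g_{r_t}(\theta_t,\xi_{t+1})$, $g^+=g_{r_{t+1}}(\theta_{t+1},\xi_{t+1})$ and $D=g^+-g$. Apply Lemma \ref{lem:step} with $\theta_{t+1}-\theta_t=-\frac12(s_t+s_{t+1})v_t$, and divide by $s_t+s_{t+1}$. This gives
\[
\ip{D}{v_t}+\|D\|^2\le\beta\big(\|g^+\|^2-\|g\|^2\big).
\]
Since $v_{t+1}=v_t+D$, it follows that
\begin{equation}\label{eq:vstep}
\|v_{t+1}\|^2-\|v_t\|^2+\|D\|^2\le2\beta\big(\|g^+\|^2-\|g\|^2\big).
\end{equation}
Given $\mathcal F_t$, the right side has expectation $2\beta(S_{t+1}-S_t)$. Moreover, $e_{t+1}=e_t+D-\E[D\mid\mathcal F_t]$, so
\[
\E\|e_{t+1}\|^2-\E\|e_t\|^2\le\E\|D\|^2.
\]
Together with \eqref{eq:vstep}, this shows that $\E[\|v_t\|^2+\|e_t\|^2-2\beta S_t]$ is non-increasing in $t$.

At $t=0$, the error $e_0$ has mean zero given $\theta_0$, and $\E\|e_0\|^2\le\sigma^2/m$ by Lemma \ref{lem:moments}(1). Since $S_0\ge0$, the initial value is at most $\E\|G_{r_0}(\theta_0)\|^2+2\sigma^2/m$.

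At $t=T$, we have $\|v_T\|^2+\|e_T\|^2\ge\frac12\|G_{r_T}(\theta_T)\|^2$. Lemma \ref{lem:moments}(1) gives $S_T\le\|G_{r_T}(\theta_T)\|^2+\sigma^2$. Therefore
\[
\Big(\frac12-2\beta\Big)\E\|G_{r_T}(\theta_T)\|^2\le2\beta\sigma^2+\E\|G_{r_0}(\theta_0)\|^2+\frac{2\sigma^2}m.
\]
Multiplying by two and using $4\beta\le2\ell/T$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:init}}

For $0\le j\le J$, put
\[
A_j(\theta)=G_r(\theta)+\lambda_j\theta,\qquad \omega_j=\|w\|+\lambda_j\|u\|+\sigma2^{-j/2}.
\]
Note that $\omega_{j-1}\le2\omega_j$, and that $\lambda_jr\le\lambda_js=2^{-j}$.

\medskip\noindent\emph{Step 1: one epoch.}
Fix $j\ge1$ and a step $t$ of epoch $j$. Let $\gamma=s/130$, $h=z_{t+1}-z_t=-\gamma v_t$ and $D_t=v_{t+1}-v_t$. Then $D_t=D_t^0+\lambda_jh$, where $D_t^0$ is the difference of $g_r$ at the two points. Lemma \ref{lem:step} gives
\[
\ip{D_t}{h}\ge s\|D_t^0\|^2+\lambda_j\|h\|^2.
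\]
The right side is at least $\lambda_j\|h\|^2$. Because $\lambda_js\le1$, it is also at least $s(\|D_t^0\|^2+\|\lambda_jh\|^2)\ge\frac s2\|D_t\|^2$. Adding these two bounds and dividing by $\gamma$ yields $-2\ip{D_t}{v_t}\ge65\|D_t\|^2+\lambda_j\gamma\|v_t\|^2$. Hence
\[
\|v_{t+1}\|^2\le(1-\lambda_j\gamma)\|v_t\|^2-64\|D_t\|^2.
\]
Since $\lambda_j\gamma N_j=5$, we obtain $\|v_{N_j}\|\le e^{-5/2}\|v_0\|\le\|v_0\|/8$ and $\sum_t\|D_t\|^2\le\|v_0\|^2/64$.

The error $e_t=v_t-A_j(z_t)$ is a martingale whose increments are the conditionally centered $D_t$. Thus $\|e_{N_j}-e_0\|_{L^2}\le\|v_0\|_{L^2}/8$. Lemma \ref{lem:moments}(1) gives $\|e_0\|_{L^2}\le\sigma2^{-j/2}\le\omega_j$. Using $A_j(\theta^{(j)})=v_{N_j}-e_{N_j}$ and $v_0=A_j(\theta^{(j-1)})+e_0$, we conclude that
\begin{equation}\label{eq:epoch}
\|A_j(\theta^{(j)})\|_{L^2}\le\tfrac14\|v_0\|_{L^2}+\omega_j\le\tfrac14\|A_j(\theta^{(j-1)})\|_{L^2}+\tfrac54\omega_j.
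\end{equation}

\medskip\noindent\emph{Step 2: the size of the penalty.}
We claim that, for all $\theta$ and all $j\ge0$,
\begin{equation}\label{eq:penalty}
\lambda_j\|\theta\|\le\|A_j(\theta)\|+2\omega_j.
\end{equation}
Write $G=G_r(\theta)$. Lemma \ref{lem:moments}(2) with $y=u$ gives
\[
\ip{G-w}{\theta-u}\ge r\ip{G-w}{G}-\frac{r\sigma^2}4\ge-\frac r4\big(\|w\|^2+\sigma^2\big).
\]
Substitute $G-w=(A_j(\theta)-w-\lambda_ju)-\lambda_j(\theta-u)$ and multiply by $\lambda_j$. With $x=\lambda_j\|\theta-u\|$, we get
\[
x^2\le x\,\|A_j(\theta)-w-\lambda_ju\|+\tfrac14\,2^{-j}\big(\|w\|^2+\sigma^2\big).
\]
Hence $x\le\|A_j(\theta)\|+\|w\|+\lambda_j\|u\|+\frac12\,2^{-j/2}(\|w\|+\sigma)$. Since $\lambda_j\|\theta\|\le x+\lambda_j\|u\|$, the claim follows.

\medskip\noindent\emph{Step 3: induction.}
We show that $B_j:=\|A_j(\theta^{(j)})\|_{L^2}\le7\omega_j$. Take $w_\xi\in\partial f(u,\xi)$ as in (A1). By \eqref{eq:res}, $g_r(u+rw_\xi,\xi)=w_\xi$. As $g_r(\cdot,\xi)$ is $1/s$-Lipschitz and $r\le s$, we have $\|g_r(0,\xi)\|\le2\|w_\xi\|+\|u\|/s$. Taking expectations gives $B_0\le2\omega_0$.

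For $j\ge1$ we have $A_j(\theta)=A_{j-1}(\theta)-\frac12\lambda_{j-1}\theta$. So \eqref{eq:penalty} implies $\|A_j(\theta)\|\le\frac32\|A_{j-1}(\theta)\|+\omega_{j-1}$. If $B_{j-1}\le7\omega_{j-1}$, then \eqref{eq:epoch} gives
\[
B_j\le\tfrac14\cdot\tfrac{23}2\,\omega_{j-1}+\tfrac54\omega_j\le\big(\tfrac{23}4+\tfrac54\big)\omega_j=7\omega_j.
\]
Finally, \eqref{eq:penalty} gives $\|G_r(\theta)\|\le2\|A_J(\theta)\|+2\omega_J$. Therefore $\|G_r(\theta^{(J)})\|_{L^2}\le16\omega_J$, which is the assertion. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

The two algorithms use at most $1302m+m+T=n$ observations. We first show that
\begin{equation}\label{eq:start}
\|G_{r_0}(\theta_0)\|_{L^2}\le32\sigma/\sqrt m.
\end{equation}
In Settings I and III, apply Proposition \ref{prop:init} with $u=\theta^*$ and $w=0$, and use $s_0\ge R/(\sigma\sqrt m)$.

In Setting II, let $u$ minimize $F(y)+\|y\|^2/(2s_0m)$, so that $w=-u/(s_0m)\in\partial F(u)$. By convexity,
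\[
\Delta\ge F(0)-F(u)\ge\ip{w}{-u}=s_0m\|w\|^2.
\]
Since $s_0\ge4\Delta/\sigma^2$, we have $\|w\|+\|u\|/(s_0m)=2\|w\|\le\sigma/\sqrt m$. Again \eqref{eq:start} follows from Proposition \ref{prop:init}.

Next, $s_0/s_T\le1+\bar r/s_T$. In Settings I and II we have $s_T=1/(n\bar H)$, and in Setting III we have $s_T=\delta/(\sigma\sqrt n)$. Thus $\bar r/s_T=\Lambda\sqrt{n/m}$ in Settings I and III. In Setting II, $\bar r/s_T=4\Lambda\le\Lambda\sqrt{n/m}$, because $n>1303m$. In all cases $\ell\le\bar\ell$. Proposition \ref{prop:anneal} and \eqref{eq:start} now give
\[
\E\|G_{r_T}(\hat\theta)\|^2\le\sigma^2\,\frac{2\bar\ell+2052\,T/m}{T-2\bar\ell}.
\]
By Lemma \ref{lem:transfer} and the choice of $r_T$, we have $\Gamma_\delta(\hat\theta)\le(1+1/n)\|G_{r_T}(\hat\theta)\|+\sigma/\sqrt n$ in all three settings. The theorem follows from the triangle inequality in $L^2$. \qed

\section{Proof of the Lower Bound in Section \ref{sec:lower}}

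We prove Proposition \ref{prop:lower}. We use the following standard fact. The squared length of the projection of a uniform unit vector in $\R^b$ onto a fixed $k$-dimensional subspace has the $\mathrm{Beta}(k/2,(b-k)/2)$ law. Its mean is $k/b$, and its second moment is
\begin{equation}\label{eq:beta}
\frac{k(k+2)}{b(b+2)}\le\Big(\frac kb\Big)^2\Big(1+\frac2k\Big).
\end{equation}

\medskip\noindent\emph{Step 1: the design sees every direction.}
Fix a unit vector $u\in\R^d$ and let $Z=\|Xu\|^2$. Condition on the position of $Q$, and unfold $u$ along that factor into a $b\times b^{M-1}$ matrix $U$. Let $\pi_1,\dots,\pi_b$ be the eigenvalues of $UU'$, with orthonormal eigenvectors $q_1,\dots,q_b$. The $\pi_i$ are non-negative and sum to one, and
\[
Z=\mathrm{tr}(QUU')=\sum_{i=1}^b\pi_i\|Qq_i\|^2.
\]
By rotational invariance, each $\|Qq_i\|^2$ has the Beta law above. Hence $\E Z=p$, and Jensen's inequality gives $\E Z^2\le p^2(1+2/k)$. By H\"older's inequality, $\E Z\le(\E\sqrt Z)^{2/3}(\E Z^2)^{1/3}$. It follows that, for all $u\in\R^d$,
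\begin{equation}\label{eq:iso}
\E\|Xu\|^2=p\|u\|^2,\qquad \E\|Xu\|\ge\sqrt{\frac{p}{1+2/k}}\ \|u\|.
\end{equation}

\medskip\noindent\emph{Step 2: properties of the risk.}
The function $y\mapsto h_\mu(\|y\|)$ is convex and $1$-Lipschitz. Its gradient $y/\max\{\mu,\|y\|\}$ is $1/\mu$-Lipschitz. This proves the claims about the individual losses. Together with \eqref{eq:iso}, it also gives
\[
F(\theta+z)-F(\theta)-\ip{\nabla F(\theta)}{z}\le\frac{\sigma}{2\mu}\E\|Xz\|^2=\frac{\sigma p}{2\mu}\|z\|^2.
\]
As $F$ is convex, its gradient is $(\sigma p/\mu)$-Lipschitz. Moreover, $F\ge0=F(\theta^*)$ and $F(0)\le\sigma\E\|X\theta^*\|\le\sigma\sqrt p\,\rho$. This proves part (1).

Now let $u=\theta-\theta^*\ne0$. Since $x^2/\mu\ge x-\mu/4$ for all $x$,
\[
\ip{\nabla f(\theta,\xi)}{u}=\frac{\sigma\|Xu\|^2}{\max\{\mu,\|Xu\|\}}\ge\sigma\Big(\|Xu\|-\frac\mu4\Big).
\]
Taking expectations, using \eqref{eq:iso} and dividing by $\|u\|$, we get
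\begin{equation}\label{eq:sharp}
\|\nabla F(\theta)\|\ge\sigma\sqrt{\frac p{1+2/k}}-\frac{\sigma\mu}{4\|\theta-\theta^*\|}.
\end{equation}

\medskip\noindent\emph{Step 3: no estimator gets close to $\theta^*$.}
Draw $\theta^*$ uniformly from the sphere of radius $\rho$, independently of $X_1,\dots,X_n$. With probability at least $1-n^2/M$, the $n$ projections act on distinct factors. Condition on such $X_1,\dots,X_n$ and on the random seed of the estimator.

The common kernel $\K$ of the $X_i$ is the tensor product of $n$ subspaces of dimension $b-k$ and $M-n$ copies of $\R^b$. Its dimension is
\[
d_0=(1-p)^nd\ge2^{M-n}.
\]
A subscript $\K$ will denote orthogonal projection onto $\K$. The responses depend on $\theta^*$ only through $\theta^*-\theta^*_\K$. Given this vector, $\hat\theta$ is fixed and $\theta^*_\K$ is uniform on a centered sphere in $\K$. Choose a unit vector $a\in\K$, as a function of $\hat\theta$, such that $\hat\theta_\K$ is a multiple of $a$. Then
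\[
\|\hat\theta-\theta^*\|^2\ge\|\hat\theta_\K-\theta^*_\K\|^2\ge\|\theta^*_\K\|^2-\ip{a}{\theta^*_\K}^2.
\]
By \eqref{eq:beta} with $(d_0,d)$ in place of $(k,b)$, the variable $\|\theta^*_\K\|^2$ has mean $\rho_n^2$ and variance at most $2\rho_n^4/d_0$. By the conditional uniformity, $\E\ip{a}{\theta^*_\K}^2=\rho_n^2/d_0$. For $0<\alpha<1/2$, the inequalities of Chebyshev and Markov therefore give, unconditionally,
\begin{equation}\label{eq:far}
\mathbb P\big(\|\hat\theta-\theta^*\|<\rho_n\sqrt{1-2\alpha}\big)\le\frac{n^2}M+\frac{3}{\alpha^2\,2^{M-n}}.
\end{equation}
This bound does not depend on the estimator.

\medskip\noindent\emph{Step 4: conclusion.}
Take $\alpha$ so small that $\rho_n\sqrt{1-2\alpha}>\delta$. Outside the event in \eqref{eq:far}, apply \eqref{eq:sharp} at every point within distance $\delta$ of $\hat\theta$. This gives
\[
\Gamma_\delta(\hat\theta)\ge\sigma\sqrt{\frac p{1+2/k}}-\frac{\sigma\mu}{4(\rho_n\sqrt{1-2\alpha}-\delta)}.
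\]
On that event we use $\Gamma_\delta\ge0$. The supremum over $\theta^*$ is at least the average over the sphere. Letting $M\to\infty$, then $\alpha\to0$, and then $k\to\infty$ with $k/b=p$ proves part (2). \qed

\section{Proofs for Sections \ref{sec:minimax} and \ref{sec:monotone}}

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\emph{Upper bounds.}
For part (1), let $m$ be the largest power of two not exceeding $n/2606$. It exists when $C$ is large enough. Then $T\ge n/2$, $n/m\le5212$ and $\bar\ell\le\log\Lambda+5$. For large $C$ we also have $2\bar\ell\le T/2$. Theorem \ref{thm:upper} and $\log\Lambda\ge\log2$ give the claim.

For part (2), let $m$ be the largest power of two not exceeding $n/\sqrt{\log\Lambda}$. Then
\[
T=(1-o(1))n,\qquad T/m=O(\sqrt{\log\Lambda}),\qquad \bar\ell=(1+o(1))\log\Lambda=o(n).
\]
Theorem \ref{thm:upper} gives $\risk_n\le(1+o(1))\sigma\sqrt{2\log\Lambda/n}$.

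\medskip\noindent\emph{Lower bounds in Settings I and II.}
Let $p\in[1/n,1)$ be rational, and put $\mu=\sigma p/\bar H$. Take $\rho=R$ in Setting I and $\rho=\Delta/(\sigma\sqrt p)$ in Setting II. By Proposition \ref{prop:lower}(1), the risk has smoothness $\bar H\le H$, and each loss has smoothness $\bar H/p\le n\bar H\le H_1$. Condition (A1) holds because the losses are $\sigma$-Lipschitz, and (A3) or (A3$^*$) holds by the choice of $\rho$.

The quantity $\sigma\mu/\rho$ equals $\sigma\sqrt p\,\sqrt{np}/\Lambda$ in Setting I and $\sigma\sqrt p\,np/\Lambda$ in Setting II. Since $np\ge1$, Proposition \ref{prop:lower}(2) gives, in both cases,
\begin{equation}\label{eq:lb}
\risk_n\ge\sigma\sqrt p\,\Big(1-\frac{np}{4\Lambda}(1-p)^{-n/2}\Big).
\end{equation}
By continuity, \eqref{eq:lb} holds for all $p\in[1/n,1)$.

For part (1), take $np=x:=\max\{1,\frac12\log\Lambda\}$. Then $p\le1/2$, so $1-p\ge4^{-p}$ and $(1-p)^{-n/2}\le2^x$. Since $\Lambda\ge2$, we have $x2^x\le\Lambda$. Hence
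\[
\risk_n\ge\tfrac34\sigma\sqrt{x/n}\ge\tfrac12\sigma\sqrt{\log\Lambda/n}.
\]
For part (2), fix $\alpha\in(0,1)$ and take $np=2(1-\alpha)\log\Lambda$. Then $p\to0$ and $(1-p)^{-n/2}=\Lambda^{1-\alpha+o(1)}$, so the bracket in \eqref{eq:lb} tends to one. Now let $\alpha\to0$.

\medskip\noindent\emph{Lower bounds in Setting III.}
Take $\rho=R$ and any rational $p\in(0,1-\Lambda^{-2/n})$, so that $\rho_n>\delta$. Letting $\mu\to0$ in Proposition \ref{prop:lower}(2) gives $\risk_n\ge\sigma\sqrt p$. Hence $\risk_n\ge\sigma\sqrt{1-\Lambda^{-2/n}}$. Both parts follow, because $1-e^{-x}\ge x/2$ on $[0,1]$ and $1-e^{-x}\sim x$ as $x\to0$. \qed

\subsection{Proof of Corollary \ref{cor:main}}

Fix $x>0$ and let $n=\lceil x\sigma^2\eps^{-2}\log\kappa\rceil$. We have $\Lambda=\kappa\,(n\eps^2/\sigma^2)^{c}$, with $c=1/2$, $1$ and $0$ in Settings I, II and III, respectively. Thus $\log\Lambda=(1+o(1))\log\kappa=o(n)$. Theorem \ref{thm:main}(2) gives $\risk_n=(1+o(1))\eps\sqrt{2/x}$. This is eventually below $\eps$ if $x>2$, and eventually above $\eps$ if $x<2$. The result follows because $\risk_n$ is non-increasing in $n$. \qed

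\subsection{Proof of Theorem \ref{thm:monotone}}

By Minty's theorem, $I+r\psi$ is a bijection of $\R^d$ whenever $\psi$ is continuous and monotone and $r>0$ \citep[Chapters 20--21]{bauschke2017}. This defines $g_r(\theta,\xi)$. Applied to $\Psi$, it also provides the point $y$ used in the proof of Lemma \ref{lem:moments}(1).

Take $\nu=0$, and read $\{\psi(\theta,\xi)\}$ for $\partial f(\theta,\xi)$ and $\Psi$ for $\nabla F$. The proofs of Lemmas \ref{lem:step}, \ref{lem:moments} and \ref{lem:transfer}(1) use only \eqref{eq:res}, monotonicity, the variance bound, and the Lipschitz property of the mean. Propositions \ref{prop:anneal} and \ref{prop:init} and Setting I of Theorem \ref{thm:upper} then follow as before, with $\theta^*$ a zero of $\Psi$. This gives the upper bounds. The lower bounds carry over because the gradients of the losses in Proposition \ref{prop:lower} are continuous and monotone. \qed

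\section{Technical Lemmas}\label{app:lemmas}

For $g\in\partial f(y,\xi)$ and $g^+\in\partial f(y^+,\xi)$, we have
\begin{equation}\label{eq:mono}
\ip{g^+-g}{y^+-y}\ge\nu\|g^+-g\|^2.
\end{equation}
For $\nu=0$ this is the monotonicity of the subdifferential. For $\nu=1/H_1>0$ it is the Baillon--Haddad theorem \citep[Chapter 18]{bauschke2017}.

\begin{lemma}\label{lem:step}
Let $g=g_r(\theta,\xi)$ and $g^+=g_{r^+}(\theta^+,\xi)$, where $r,r^+>0$. Then
\[
2\ip{g^+-g}{\theta^+-\theta}\ge(r+r^++2\nu)\|g^+-g\|^2-(r-r^+)\big(\|g^+\|^2-\|g\|^2\big).
\]
In particular, $g_r(\cdot,\xi)$ is $1/(r+\nu)$-Lipschitz.
\end{lemma}

\begin{proof}
By \eqref{eq:res}, we may apply \eqref{eq:mono} with $y=\theta-rg$ and $y^+=\theta^+-r^+g^+$. The inequality then follows from the identity
\[
2\ip{g^+-g}{r^+g^+-rg}=(r+r^+)\|g^+-g\|^2-(r-r^+)\big(\|g^+\|^2-\|g\|^2\big).
\]
For the last claim, take $r^+=r$ and use the Cauchy--Schwarz inequality.
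\end{proof}

\begin{lemma}\label{lem:moments}
Assume (A1). Fix $\theta$ and $r>0$, and write $g=g_r(\theta,\xi)$ and $G=G_r(\theta)$.
\begin{enumerate}
\item[(1)] The vector $g$ is square integrable, and $\E\|g-G\|^2\le\sigma^2$.
\item[(2)] For all $y\in\R^d$ and $w\in\partial F(y)$, we have $\ip{G-w}{\theta-rG-y}\ge-r\sigma^2/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $y$ and $w\in\partial F(y)$, take $w_\xi\in\partial f(y,\xi)$ as in (A1). By \eqref{eq:res} and \eqref{eq:mono},
\begin{equation}\label{eq:basic}
\ip{g-w_\xi}{\theta-rg-y}\ge0.
\end{equation}

For part (1), let $y$ be the proximal point of $rF$ at $\theta$, so that $w=(\theta-y)/r\in\partial F(y)$. Then \eqref{eq:basic} reads $\ip{g-w_\xi}{w-g}\ge0$, which implies $\|g-w\|\le\|w_\xi-w\|$. Hence $\E\|g-G\|^2\le\E\|g-w\|^2\le\sigma^2$.

For part (2), take expectations in \eqref{eq:basic}:
\[
0\le\ip{G-w}{\theta-rG-y}+r\,\E\big[\ip{w_\xi-w}{g-G}-\|g-G\|^2\big].
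\]
The expression in square brackets is at most $\|w_\xi-w\|^2/4$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Assume (A1). Fix $\theta$ and $r>0$, and write $G=G_r(\theta)$.
\begin{enumerate}
\item[(1)] If $\nabla F$ is $H$-Lipschitz, then $\|\nabla F(\theta)\|\le(1+Hr)\|G\|+\sigma\sqrt{Hr}$.
\item[(2)] Under (A2$^*$), $\Gamma_\delta(\theta)\le\|G\|+r\sigma^2/(4\delta)$ for every $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part (1), put $\bar y=\theta-rG$, $e=\nabla F(\bar y)-G$ and $y=\bar y-e/(2H)$. Then $\|\nabla F(\bar y)-\nabla F(y)\|\le\|e\|/2$. Lemma \ref{lem:moments}(2) gives
\[
-\frac{r\sigma^2}4\le\frac1{2H}\ip{-e+\nabla F(\bar y)-\nabla F(y)}{e}\le-\frac{\|e\|^2}{4H}.
\]
So $\|e\|\le\sigma\sqrt{Hr}$. The claim follows from $\|\nabla F(\theta)-\nabla F(\bar y)\|\le Hr\|G\|$.

For part (2), let $y$ minimize $F$ over the closed ball of radius $\delta$ around $\theta$. The optimality condition provides $w\in\partial F(y)$ with $\ip{w}{\theta-y}=\delta\|w\|$. Take expectations in \eqref{eq:basic} and use $\ip{w_\xi}{g}-\|g\|^2\le\|w_\xi\|^2/4\le\sigma^2/4$. This gives
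\[
0\le\ip{G-w}{\theta-y}+\frac{r\sigma^2}4\le\delta\|G\|-\delta\|w\|+\frac{r\sigma^2}4.
\]
Since $\Gamma_\delta(\theta)\le\|w\|$, the claim follows.
\end{proof}

\end{document}
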